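# A Short Proof of the Error Bounds for the Dual Expert Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*— Young and Zhang showed that their dual expert algorithm (DEA) makes at most $1+2\delta$ errors when the output deviates $\delta$ times from a fixed preference. We derive this bound from one inequality, with no recovery phase and no separate treatment of ties. The same inequality gives their bound $(\max\{m,M-m\}+1)\Delta+M$ for the expanded algorithm, where there are $M$ sections, the preference changes at a fixed threshold $m$, and $\Delta$ deviations occur. The proofs hold for every input sequence and every way of breaking ties. Both bounds are attained when ties are broken unfavorably.**

## I. Introduction

A robot that meets a person in a hallway must guess on which side the person will pass. It should follow a real change of habit without overreacting to an occasional exception. Young and Zhang [1] designed the dual expert algorithm (DEA) for this task, along with an expanded version (EDEA) that also uses the person's position. Their main guarantee bounds the errors of the DEA in terms of the number of exceptions [1, Proposition 3.1], and they extend it to the EDEA [1, Proposition 4.1].

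Bounds of this type are classical in online learning. The analysis of the weighted majority algorithm uses a floor on the weight of a good expert [2]. The analysis of Winnow limits how many times a weight can be doubled [3]. With 0/1 losses, the greedy rule that follows the currently best of $K$ experts has loss at most $KL+K-1$, where $L$ is the final loss of the best expert [4]. The DEA is a different rule from each of these. Later work of Young, Yao and Zhang [5] uses Markov chains to quantify the adaptiveness and consistency of ensemble algorithms.

The only earlier proofs of the two bounds that we know of are those in [1]. They follow the ratio of the two weights down to its lowest possible value, count the errors needed for it to recover, and then add an error for a tie.

This paper shows that the recovery never has to be examined. Once the DEA has wrongly rejected the preferred output one more time than there are exceptions in the whole run, it can never reject that output again. We take from [1] the weight ratio, its changes by factors of two, and the division of errors into two kinds. The counting is in the spirit of [2]–[4]. Our contribution is the shorter argument, together with an example showing that the bounds are exact. No result of these papers is assumed, and the separate consistency and adaptiveness claims of [1] are not treated.

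Section II fixes the model. Section III proves the bound for the DEA. Section IV proves the bound for the EDEA and gives the example, and Section V concludes.

## II. Background

A run consists of finitely many iterations. In each one, the algorithm makes a *selection* $a\in\{1,2\}$ and then observes an *output* $y\in\{1,2\}$. The iteration is an *error* if $a\ne y$, and $E$ denotes the number of errors in the run.

One output $p$ is designated as the *preference*, and the other is written $d$. An iteration with $y=d$ is a *deviation*. We call an error *unforced* if it is not a deviation, that is, if $y=p$ and $a=d$. Thus

$$E\le \#\{\text{deviations}\}+\#\{\text{unforced errors}\}. \tag{1}$$

Both algorithms reward a weight by doubling it if it is at most $1/4$, and by taking its square root otherwise. We write this rule as

$$f(w)=\min\{2w,\sqrt w\}.$$

For $0<w\le 1$ we have $w\le f(w)\le 2w$ and $f(w)\le 1$.

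## III. Dual Expert Algorithm

Algorithm 1 restates the DEA of [1]. Ties are broken at random in [1], and here they may be broken in any way.

> **Algorithm 1** Dual Expert Algorithm
>
> Start with $W_1=W_2=1/2$. In each iteration:
> 1. Select an $a$ that maximizes $W_a$, and observe $y$.
> 2. If $a\ne y$, replace $W_a$ by $W_a/2$. If $a=y$, replace $W_a$ by $f(W_a)$.

The weights stay in $(0,1]$, so step 2 has the following property.

**(U)** *An update multiplies $W_y/W_{3-y}$ by a factor in $[1,2]$, and by exactly $2$ if the iteration is an error.*

### A. Performance Analysis

**Proposition 3.1:** On any run with $\delta$ deviations from a fixed preference, the DEA makes at most $1+2\delta$ errors.

*Proof:* The ratio $r=W_p/W_d$ starts at $1$. By (U), an unforced error doubles $r$, a deviation at worst halves it, and no other iteration lowers it. So if the number of unforced errors ever reaches $\delta+1$, then at all later times

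$$r\ \ge\ 2^{\delta+1}\cdot 2^{-\delta}\ >\ 1. \tag{2}$$

From then on the DEA selects $p$ and makes no further unforced error. Hence (1) gives $E\le\delta+(\delta+1)$. ■

The condition $\delta<N/2-1$ that [1] places on the number $N$ of iterations is not needed. The proof also applies from any later state in which $W_p\ge W_d$.

For comparison, the proof in [1] allots $\delta$ unforced errors to the recovery from $r<1$, and one more to a tie after the deviations are over. In a general run, deviations interrupt the recovery and ties recur. On the outputs $p,d,p,d,\dots,p$, for example, there can be $\delta+1$ unforced errors, all at ties. Inequality (2) depends only on how many doublings and halvings occur, so their order requires no accounting.

## IV. Expanded Dual Expert Algorithm

In the expanded model, each iteration takes place in a *section* $n\in\{1,\dots,M\}$, which the algorithm sees before it selects. For a fixed threshold $m$, unknown to the algorithm, the sections $n\le m$ have preference $1$ and the sections $n>m$ have preference $2$. We allow any $m\in\{0,\dots,M\}$. Deviations and unforced errors are defined by the preference of the current section, so (1) still holds.

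> **Algorithm 2** Expanded Dual Expert Algorithm
>
> Start with $W_1^i=W_2^i=1/2$ for $i=1,\dots,M$. In each iteration:
> 1. Observe $n$, select an $a$ that maximizes $W_a^n$, and observe $y$.
> 2. The sections to be updated are all $i\le n$ if $y=1$, and all $i\ge n$ if $y=2$.
> 3. For each such $i$, replace $W_a^i$ by $W_a^i/2$ if $a\ne y$, and by $f(W_a^i)$ if $a=y$.

This is the EDEA of [1], whose four update ranges reduce to two when they are indexed by the output instead of the selection. The current section is always updated, and (U) holds in every updated section. For $M=1$ the algorithm is the DEA.

### A. Performance Analysis

Let $\Delta_1$ and $\Delta_2$ count the deviations in sections with preference $1$ and $2$ respectively, and let $\Delta=\Delta_1+\Delta_2$.

**Proposition 4.1:** On any run with a fixed threshold $m$, the EDEA satisfies

$$E\le (m+1)\Delta_1+(M-m+1)\Delta_2+M.$$

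In particular,

$$E\ \le\ (\max\{m,M-m\}+1)\Delta+M\ \le\ (M+1)\Delta+M. \tag{3}$$

*Proof:* Fix a section $i\le m$ and let $r=W_1^i/W_2^i$, which starts at $1$. By (U), an unforced error in section $i$ doubles $r$. An iteration can lower $r$ only if it has output $2$ and updates section $i$. It then takes place in a section $n\le i\le m$, so it is one of the $\Delta_1$ deviations, and it at worst halves $r$. Thus after $\Delta_1+1$ unforced errors in section $i$ we have $r\ge 2^{\Delta_1+1}\cdot2^{-\Delta_1}>1$ permanently, and that section has no further unforced error.

Reversing the order of the sections and exchanging the labels $1$ and $2$ leaves the algorithm unchanged. Hence each section $i>m$ has at most $\Delta_2+1$ unforced errors. By (1),

$$E\le\Delta+m(\Delta_1+1)+(M-m)(\Delta_2+1),$$

which is the stated bound. ■

The last expression in (3) is the bound of [1, Proposition 4.1]. The middle one is the refinement stated there after the proof.

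### B. Tightness Analysis

The following example is not needed for the upper bounds. It shows that the short argument loses nothing in the worst case.

**Proposition 4.2:** For all integers $M\ge1$, $0\le m\le M$ and $\Delta\ge0$, there is an input sequence with $\Delta$ deviations on which the EDEA makes exactly $(\max\{m,M-m\}+1)\Delta+M$ errors, provided that every tie is broken against the output.

*Proof:* By the symmetry above, assume $m\ge M-m$, so that $m\ge1$. Let $x_i=\log_2(W_1^i/W_2^i)$, which starts at $0$. In section $n$, output $1$ is an error when $x_n\le0$, and it then adds $1$ to $x_1,\dots,x_n$. Output $2$ is an error when $x_n\ge0$, and it then subtracts $1$ from $x_n,\dots,x_M$. The sequence has three stages.

1. Present output $2$ once in each of the sections $M,M-1,\dots,m+1$, in that order. Each iteration meets a tie, which gives $M-m$ errors. The values $x_1,\dots,x_m$ remain $0$.
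2. In section $1$, present the pair of outputs $2,1$ a total of $\Delta$ times. Each pair takes $x_1$ from $0$ to $-1$ and back, which gives $2\Delta$ errors. Afterwards $x_1=0$, and $x_i=-\Delta$ for $2\le i\le m$.
3. Present output $1$ once in section $1$, and then $\Delta+1$ times in each of the sections $2,\dots,m$, in that order. The first iteration meets a tie. The iterations in each section $n\ge2$ meet the values $x_n=-\Delta,\dots,0$. This gives $1+(m-1)(\Delta+1)$ errors.

The only deviations are the $\Delta$ occurrences of output $2$ in the second stage. The errors add up to $(m+1)\Delta+M$. ■

Under the random tie breaking of [1], this run has positive probability. Taking $M=m=1$ shows that Proposition 3.1 is also exact. Appending preferred outputs adds no deviations and removes no errors. The bounds therefore remain exact if the preference must be the more frequent output in every section, or if $\delta<N/2-1$ is required.

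## V. Conclusions

For a fixed preference, the error bound of the DEA follows from the fact that $\delta+1$ doublings outweigh $\delta$ halvings in any order. For a fixed threshold, the same fact applied in each section gives the bound of the EDEA. The square root enters only through (U). Both bounds therefore hold for any reward rule that multiplies the weight by a factor between $1$ and $2$, so the reward can be tuned within that range without a new error analysis.

## References

[1] C. Young and F. Zhang, "A learning algorithm to select consistent reactions to human movements," in *American Control Conference (ACC)*, Boston, MA, 2016.

[2] N. Littlestone and M. K. Warmuth, "The weighted majority algorithm," *Information and Computation*, vol. 108, no. 2, pp. 212–261, 1994.

[3] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, vol. 2, no. 4, pp. 285–318, 1988.

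[4] A. Blum and Y. Mansour, "Learning, regret minimization, and equilibria," in *Algorithmic Game Theory*, N. Nisan, T. Roughgarden, É. Tardos, and V. V. Vazirani, Eds. Cambridge University Press, 2007, ch. 4.

[5] C. Young, N. Yao, and F. Zhang, "Adaptiveness and consistency of a class of online ensemble learning algorithms," *International Journal of Robust and Nonlinear Control*, 2021.
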